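\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
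\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\lG}{\underline{\mathcal{G}}}
\newcommand{\uG}{\overline{\mathcal{G}}}
\newcommand{\lV}{\underline{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Relaxed Controls for G-SDEs with Controlled Diffusion]{On the Closure of Strict Controls for G-SDEs with Controlled Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We identify the closure in distribution of the strict controls of an equation driven by a $G$-Brownian motion, when the control enters all the coefficients. This closure is compact. It consists of the solutions of a relaxed $G$-martingale problem, posed on arbitrary filtered sublinear expectation spaces. For bounded continuous costs, an optimal relaxed control therefore exists in this weak sense, and there is no relaxation gap. We assume that the action set is compact, that the coefficients are bounded, continuous and Lipschitz in the state, that strict controls belong to Peng's class $M_G^2$, and that the covariance of the noise is nondegenerate and uncertain.
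\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

When the volatility of the noise is unknown, a strategy has to be judged under a whole family of mutually singular models. In portfolio choice, the standard example, the strategy multiplies the noise, so it also decides how much of the ambiguity reaches the state. This paper asks whether such problems have optimal strategies, and what the limits of minimizing sequences are.

We use the $G$-expectation $\hE$ and the $G$-Brownian motion $B$ of Peng \cite{Peng}. By Denis, Hu and Peng \cite{DHP} (see also \cite{DM}), $\hE$ is the upper expectation over the martingale laws whose instantaneous covariance stays in a given set $\Sigma$. A strict control $u\in\cU$ is a process of Peng's class $M_G^2$ with values in a compact set $U$. It steers the state
\begin{equation}\label{sde}
\begin{split}
dX^u_t={}&b(t,X^u_t,u_t)\,dt+\gamma(t,X^u_t,u_t)[d\langle B\rangle_t]\\
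&+\sigma(t,X^u_t,u_t)\,dB_t,\qquad X^u_0=x_0,
\end{split}
\end{equation}
and the aim is to minimize
\begin{equation}\label{cost}
J(u)=\hE\Big[\int_0^T f(t,X^u_t,u_t)\,dt+f_T(X^u_T)\Big].
\end{equation}

The infimum need not be attained. For a classical Brownian motion the remedy is due to El Karoui, Nguyen and Jeanblanc-Picqu\'e \cite{ENJ} and El Karoui and M\'el\'eard \cite{EM}. It rests on three facts: relaxed controls are described by a martingale problem, their laws form a compact set, and the laws of strict controls are dense in that set.

Redjil and Choutri \cite{RC} began the corresponding programme for \eqref{sde}, with $\sigma$ uncontrolled. They keep the canonical space and average $b$ and $\gamma$ against a measure-valued control. Their scheme has since been applied to equations with jumps, neutral terms and delay \cite{BRK,EBRK,KE}. It meets two obstacles, both shown in Example \ref{obstacles}. First, averaging is not the limit of chattering, because the volatility can oscillate in step with the control. This effect goes back to Song \cite{Song}, and it contradicts the stability statements \cite[Proposition 4.4 and Corollary 4.6]{RC}. Second, even a problem that is linear in the control may have no minimizer in $M_G^2$.

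We prove the analogues of all three classical facts, with controlled diffusion. Let $L^{v,a}$ be the generator of \eqref{sde} for the action $v$ and the covariance $a$. We call relaxed control a pair $(X,\mu)$, on some filtered sublinear expectation space, for which the processes
\[
\phi(X_t)-\int_0^t\!\int_U\max_{a\in\Sigma}L^{v,a}\phi(r,X_r)\,\mu_r(dv)\,dr
\]
are sublinear martingales. The maximum stands inside the integral: each action of a mixture faces its own volatility. Suppose that the coefficients are bounded, continuous and Lipschitz in the state, and that $\Sigma$ consists of positive definite matrices and is not a singleton. Our main result, Theorem \ref{main}, says that the distributions of the class $\cR$ of relaxed controls form a compact set, which is \emph{exactly} the closure of the distributions of strict controls. In particular, for bounded continuous $f$ and $f_T$,
\[
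\inf_{u\in\cU}J(u)=\min_{\rho\in\cR}J(\rho).
\]
No convexity in the control is needed, and $\sigma$ may be degenerate. As the closure does not depend on the cost, the result also covers expectation constraints and time-inconsistent criteria. Under the same assumptions, Theorem \ref{traj} characterizes the limits of the states alone. They are the processes whose nonlinear generator lies between $\min_v\max_aL^{v,a}$ and $\max_v\max_aL^{v,a}$.

The optimal control is a weak one, since the space is part of it. Also, \cite{RC} admits all controls adapted to the universal filtration. These can react to the current volatility and need not belong to $M_G^2$. We do not treat that larger class.

The main difficulty is density. Dynamic programming, developed for \eqref{sde} by Hu and Ji \cite{HJ}, deals with one cost at a time. Here a single strict control must reproduce many upper expectations, whose worst cases are different and mutually singular. We obtain the upper bounds from a game in which the opponent knows which cost counts and the controller does not. This step uses ideas of Cardaliaguet and Rainer on games with incomplete information \cite{C,CR}, and the auxiliary martingale of Bouchard, Elie and Touzi \cite{BET}. For the lower bounds, the volatility first announces a model, and the controller follows that model until a deviation is seen. Trigger strategies of this kind appear in \cite{BCR}. Martingale problems under nonlinear expectations were introduced by Guo, Pan and Peng \cite{GPP}. Our compactness proof is an ultraproduct argument in the spirit of \cite{Cut,HK}.

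Section 2 fixes the framework. Section 3 defines relaxed controls and proves compactness. Section 4 states the main results and proves density.

\section{Preliminaries}

\subsection{G-expectation and G-Brownian motion}
Let $\Omega$ be the space of continuous paths $\R_+\to\R^d$ starting at $0$, with canonical process $B$ and raw filtration $(\cF_t)$. Fix a horizon $T>0$ and a compact convex set $\Sigma$ of nonnegative symmetric matrices. Put $G(A)=\frac12\max_{a\in\Sigma}\tr(aA)$. Let $\cP$ be the set of laws under which $B$ is a martingale and $d\langle B\rangle_t=a_t\,dt$ with $a_t\in\Sigma$. Then $\hE=\sup_{\PP\in\cP}\E^{\PP}$ is the $G$-expectation \cite{DHP,DNS}.

The space $L_G^p(\Omega_t)$ is the completion, for $\hE[|\cdot|^p]^{1/p}$, of the bounded Lipschitz cylinder functions of the path up to time $t$. The space $M_G^p$ is the corresponding completion of the adapted piecewise constant processes on $[0,T]$. We write $\hE_t$ for the conditional $G$-expectation. The following facts are standard \cite{DHP,DNS,Peng}.

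\begin{itemize}
\item[(G1)] $\cP$ is weakly compact, and $\PP\mapsto\E^{\PP}[\xi]$ is continuous on $\cP$ for $\xi\in L_G^1(\Omega_t)$. A quasi-continuous $\cF_t$-measurable $\xi$ with $\hE[\xi^2]<\infty$ belongs to $L_G^1(\Omega_t)$.
\item[(G2)] Under $\PP\in\cP$, the conditional law of $B_{t+\cdot}-B_t$ given $\cF_t$ belongs almost surely to $\cP$.
\item[(G3)] Integrals of $M_G^2$ processes against $dt$, $dB$ and $d\langle B\rangle$ are quasi-continuous as path-valued maps. They agree with the usual integrals under each $\PP\in\cP$. For $Z,\Gamma\in M_G^2$, with $\Gamma$ symmetric,
\[
\int_0^tZ_r\,dB_r+\frac12\int_0^t\tr(\Gamma_r\,d\langle B\rangle_r)-\int_0^tG(\Gamma_r)\,dr
\]
is a martingale for $(\hE_t)$.
\end{itemize}

\subsection{Elementary processes}
From now on we assume:
\begin{itemize}
\item[(H0)] All matrices in $\Sigma$ are positive definite, and $\Sigma$ is not a singleton.
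\end{itemize}

Let $\mathcal C_t$ be the algebra generated by the sets $\{B^i_r-B^i_s\le c\}$, where $s<r\le t$. It generates $\cF_t$. By Hu, Wang and Zheng \cite{HWZ}, positive definiteness implies that the indicators of these sets belong to $L_G^1(\Omega_t)$. A variable is \emph{$t$-simple} if it takes finitely many values and its level sets lie in $\mathcal C_t$. Such variables approximate the Lipschitz cylinder functions, so they are dense in $L_G^1(\Omega_t)$.

A \emph{step process} is equal to $\xi_j$ on $[t_j,t_{j+1})$, where $0=t_0<\dots<t_m<t_{m+1}=\infty$ and each $\xi_j$ is finitely valued and $\cF_{t_j}$-measurable. It is \emph{elementary} if each $\xi_j$ is $t_j$-simple.

Let $\alpha$ be a $\Sigma$-valued step process and $w$ a Brownian motion. The equation $dB=\alpha(B)^{1/2}dw$ can be solved one interval after another, and $B$ and $w$ generate the same filtration. The law $\PP^\alpha$ of the solution belongs to $\cP$. Any $\PP\in\cP$ with $d\langle B\rangle=\alpha\,dt$ on $[0,T]$ agrees with $\PP^\alpha$ on $\cF_T$. In the same way, one obtains an element of $\cP$ by following a given $\PP\in\cP$ up to a finitely valued stopping time and using $\alpha$ afterwards.

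\subsection{Filtered sublinear expectation spaces}
Let $\cH$ be a vector space of bounded functions on a set $\Omega'$, stable under composition with continuous functions of finitely many variables. Let $\cE:\cH\to\R$ be monotone, sublinear and constant preserving. We write $\xi\le\xi'$ quasi-surely (q.s.) if $\cE[(\xi-\xi')^+]=0$. By the Hahn--Banach theorem, $\cE[\xi]$ is the maximum of $Q[\xi]$ over the linear functionals $Q\le\cE$.

\begin{definition}
The space $(\Omega',\cH,\cE)$ is \emph{filtered} if it comes with increasing subspaces $(\cH_t)_{t\le T}$, each with the same stability property and with $\cH_T=\cH$, and with maps $\cE_t:\cH\to\cH_t$ such that, q.s.:
\begin{itemize}
\item[(E1)] $\cE_t$ is subadditive and preserves the q.s.\ order;
\item[(E2)] $\cE_t[\eta\xi+\zeta]=\eta\,\cE_t[\xi]+\zeta$ for $\eta,\zeta\in\cH_t$ with $\eta\ge0$;
\item[(E3)] $\cE_0=\cE$, and $\cE_s\circ\cE_t=\cE_s$ for $s\le t$.
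\end{itemize}
\end{definition}

The bounded elements of the spaces $L_G^1(\Omega_t)$, with $\hE_t$, are an example. A family $M_t\in\cH_t$ is a \emph{martingale} if $\cE_s[M_t]=M_s$ q.s.\ for $s\le t$. Submartingales and supermartingales are defined by $\ge$ and $\le$.

Let $\mathcal Z$ be a Polish space, and let $Z:\Omega'\to\mathcal Z$ satisfy $F(Z)\in\cH$ for all $F\in C_b(\mathcal Z)$. The \emph{distribution} of $Z$ is the functional $F\mapsto\cE[F(Z)]$. Distributions carry the topology of pointwise convergence on $C_b(\mathcal Z)$. A family of distributions is \emph{tight} if for each $\eps>0$ there is a compact $K\subset\mathcal Z$ such that each member is at most $\eps$ at every $F\le1$ that vanishes on $K$.

\section{The space of relaxed controls}

Let $U$ be a compact metric space and $\CC=C([0,T];\R^n)$. Let $\MM$ be the set of measures $\mu_t(dv)\,dt$ on $[0,T]\times U$, where each $\mu_t$ is a probability. It is compact and metrizable for weak convergence, which here coincides with stable convergence.

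The coefficients $b$, $\sigma$ and $\gamma$ are defined on $[0,T]\times\R^n\times U$. Their values are, respectively, vectors of $\R^n$, $n\times d$ matrices, and linear maps from symmetric $d\times d$ matrices to $\R^n$. We assume throughout:
\begin{itemize}
\item[(H1)] $b$, $\sigma$ and $\gamma$ are bounded and continuous, and Lipschitz in $x$ with a constant independent of $(t,v)$.
\end{itemize}
Write $b^a=b+\gamma[a]$ and
\begin{gather*}
L^{v,a}\phi(t,x)=b^a(t,x,v)\cdot D\phi(x)+\tfrac12\tr\big((\sigma a\sigma^*)(t,x,v)D^2\phi(x)\big),\\
\cG^v\phi=\max_{a\in\Sigma}L^{v,a}\phi,\qquad
\lG\phi=\min_{v\in U}\cG^v\phi,\qquad
\uG\phi=\max_{v\in U}\cG^v\phi.
\end{gather*}
The letter $C$ denotes a constant that may change from line to line.

A map $Z$ from a filtered sublinear expectation space to $\CC$, or to $\CC\times\MM$, is an \emph{adapted process} if two conditions hold. First, $F(Z)\in\cH_t$ whenever $F$ is bounded, continuous and depends only on the restriction to $[0,t]$. Second, the distribution of $Z$ is tight.

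\begin{definition}[Relaxed control]
A relaxed control $\rho$ consists of a filtered sublinear expectation space and an adapted process $(X,\mu)$ with values in $\CC\times\MM$, such that $X_0=x_0$ and
\begin{equation}\label{mp}
M^\phi_t=\phi(X_t)-\int_0^t\!\int_U\cG^v\phi(r,X_r)\,\mu_r(dv)\,dr
\end{equation}
is a martingale for every $\phi\in C_c^\infty(\R^n)$. We denote by $\cR$ the class of relaxed controls and by $\cL_\rho$ the distribution of $(X,\mu)$.
\end{definition}

\begin{definition}[Relaxed trajectory]
A relaxed trajectory is a $\CC$-valued adapted process $X$ with $X_0=x_0$ such that, for every $\phi\in C_c^\infty(\R^n)$,
\begin{align*}
&\phi(X_t)-\int_0^t\lG\phi(r,X_r)\,dr\quad\text{is a submartingale,}\\
&\phi(X_t)-\int_0^t\uG\phi(r,X_r)\,dr\quad\text{is a supermartingale.}
\end{align*}
\end{definition}

The state of a relaxed control is a relaxed trajectory, by monotonicity.

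A \emph{strict control} is a $U$-valued progressively measurable process $u$ on $\Omega$ with $\varphi(u)\in M_G^2$ for all $\varphi\in C(U)$. The set $\cU$ of strict controls contains the elementary $U$-valued processes. For $u\in\cU$, equation \eqref{sde} has a unique solution in $M_G^2$ \cite{Peng}. The pair $(X^u,\delta_{u_t}(dv)\,dt)$ is an adapted process by (G1) and (G3). By It\^o's formula, $M^\phi-\phi(x_0)$ has the form in (G3), with $Z=D\phi^*\sigma$ and
\[
\tr(\Gamma a)=\tr(\sigma a\sigma^*D^2\phi)+2D\phi\cdot\gamma[a].
\]
Thus $\cU$ embeds into $\cR$. We write $\cL_u$ for the distribution of this pair.

\begin{example}[Mixtures]
Fix actions $v_1,\dots,v_r$ and weights $\lambda_1,\dots,\lambda_r$. Let $(B^{(1)},\dots,B^{(r)})$ be the $G$-Brownian motion in $\R^{rd}$ whose covariances are the block diagonal matrices with blocks in $\Sigma$. The solution of
\begin{align*}
dX=\sum_{m=1}^r\Big(&\lambda_mb(t,X,v_m)\,dt+\lambda_m\gamma(t,X,v_m)[d\langle B^{(m)}\rangle]\\
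&+\sqrt{\lambda_m}\,\sigma(t,X,v_m)\,dB^{(m)}\Big)
\end{align*}
and the measure $\mu_t=\sum_m\lambda_m\delta_{v_m}$ form a relaxed control, again by (G3). The family $(\sqrt{\lambda_m}B^{(m)})$ plays the role of the martingale measure of \cite{EM}.
\end{example}

\begin{example}[Two obstacles]\label{obstacles}
Let $n=d=1$, $\Sigma=[1,3]$ and $x_0=0$. In both cases below $|X|\le T$, so the costs can be made bounded.

(a) Let $U=\{-1,1\}$ and $dX^u=u\,(d\langle B\rangle-2\,dt)$. By (G3) with $\Gamma=2u$, the process $X^u_t-t$ is a martingale. Hence $\hE[X^u_T]=T$ for every $u\in\cU$, including all deterministic chattering controls. Averaging the coefficients against $\frac12(\delta_{-1}+\delta_1)$ gives $X\equiv0$ instead.

(b) Let $U=[-1,1]$, $X_t=\langle B\rangle_t-2t$ and $J(u)=\hE\int_0^T(u_tX_t+|X_t|)\,dt$. The controls $u=-X/(|X|\vee\eps)$ show that the infimum is $0$. If $J(u)=0$, then under the constant covariance $a\ne2$ the variable $\int_0^Tu_t\,dt$ equals $-T\operatorname{sign}(a-2)$. This contradicts the continuity in (G1). The same argument applies to measure-valued controls whose mean lies in $M_G^2$.
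\end{example}

The next lemma connects relaxed trajectories with classical semimartingales. Given $X$ and $\zeta=(\zeta_1,\dots,\zeta_m)$ with $\zeta_l\in\cH_{t_l}$, call \emph{observable} any variable $\psi(F_1(X),\dots,F_r(X),\zeta)$ with $\psi$ continuous and $F_i\in C_b(\CC)$.

\begin{lemma}\label{dominated}
Let $X$ be a relaxed trajectory and let $Q\le\cE$ be linear. There is a Borel probability $\QQ$ on $\CC\times\R^m$, with coordinates again written $(X,\zeta)$, such that $\E^{\QQ}=Q$ on observables. Let $\cK_t$ be the completed $\sigma$-field generated by $X_{\cdot\wedge t}$ and the $\zeta_l$ with $t_l\le t$.
\begin{itemize}
\item[(a)] If $\xi$ is an observable with $\cE_s[\xi]\le0$ q.s., then $\E^{\QQ}[\xi\,|\,\cK_s]\le0$.
\item[(b)] Under $\QQ$, $X$ is a continuous semimartingale with absolutely continuous characteristics. Their densities lie a.e.\ in the convex hull of
\[
\{(b^a,\sigma a\sigma^*)(t,X_t,v):v\in U,\ a\in\Sigma\}.
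\]
\end{itemize}
Moreover, the distributions of all relaxed trajectories form a tight family, so do those of all relaxed controls, and
\begin{equation}\label{increment}
\cE_s\Big[1\wedge\sup_{s\le r\le t}|X_r-X_s|\Big]\le C\sqrt{t-s}\quad\text{q.s.}
\end{equation}
\end{lemma}

\begin{proof}
The functional $Q$ is positive and $Q[1]=1$. The Riesz theorem represents it on the product of the Stone--\v Cech compactification of $\CC$ with a cube containing the range of $\zeta$. Since the distribution of $X$ is tight, this measure is carried by a $\sigma$-compact subset of $\CC\times\R^m$. This gives $\QQ$.

Let $\eta\ge0$ be an observable built from $X_{\cdot\wedge s}$ and the $\zeta_l$ with $t_l\le s$. Then
\[
\E^{\QQ}[\eta\xi]\le\cE[\eta\xi]=\cE\big[\eta\,\cE_s[\xi]\big]\le0.
\]
Such $\eta$ are dense in $L^1_+(\cK_s)$, which proves (a).

By (a), $\phi(X)-\int\uG\phi\,dr$ is a $\QQ$-supermartingale. Using both $\phi$ and $-\phi$, we see that $\phi(X)$ is a semimartingale with Lipschitz drift. Take $\phi$ equal to $x_i$ or $x_ix_j$ on large balls. It follows that $X$ is a semimartingale with drift density $\beta$ and covariance density $c$. It\^o's formula gives
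\[
\beta_t\cdot D\phi(X_t)+\tfrac12\tr\big(c_tD^2\phi(X_t)\big)\le\uG\phi(t,X_t)\quad\text{a.e.}
\]
This holds simultaneously for a countable family of $\phi$ whose first two derivatives are dense at every point. The separation theorem yields (b).

By (b), the characteristics are bounded by a constant that depends only on the coefficients and $\Sigma$. Since $\cE=\max Q$ and $\MM$ is compact, both tightness claims follow. Finally, let $\xi$ be the variable inside \eqref{increment}. Put $c_0=C\sqrt{t-s}$ and $\eta=(\cE_s[\xi]-c_0)^+$. Apply (b) with $\zeta=\eta$ and $t_1=s$, and use the conditional Burkholder--Davis--Gundy inequality. For $C$ large enough,
\[
\cE[\eta^2]=\cE[\eta(\xi-c_0)]=\max_Q\E^{\QQ}[\eta(\xi-c_0)]\le0.
\]
Hence $\eta=0$ q.s.
\end{proof}

Two lemmas will reduce path functionals to terminal costs. For a bounded Lipschitz map $\ell:[0,T]\times\R^n\times U\to\R^m$, put
\[
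I_t=\int_0^t\!\int_U\ell(r,X_r,v)\,\mu_r(dv)\,dr.
\]
The \emph{enlarged system} is \eqref{sde} together with $dI=\ell(t,X,u)\,dt$, $I_0=0$. It satisfies (H1).

\begin{lemma}\label{enlarge}
If $(X,\mu)$ is a relaxed control, then $(X,I)$ is a relaxed trajectory of the enlarged system. The same holds if $X$ is a relaxed trajectory and $\ell$ does not depend on $v$.
\end{lemma}

\begin{proof}
Let $\phi\in C_c^\infty(\R^{n+m})$, and let $\bar M$ be the process \eqref{mp} for the enlarged system. Fix $s<t$, and put $h=t-s$ and $\xi(z)=M_t^{\phi(\cdot,z)}-M_s^{\phi(\cdot,z)}$. Since $I$ has Lipschitz paths,
\[
|\bar M_t-\bar M_s-\xi(I_s)|\le Ch\Big(h+1\wedge\sup_{s\le r\le t}|X_r-X_s|\Big).
\]
We have $\cE_s[\xi(z)]=0$ for each $z$, and $z\mapsto\xi(z)$ is Lipschitz in the uniform norm. Take a finite continuous partition of unity $(\chi_j)$ on the range of $I_s$, subordinate to balls of radius $\eps$ with centres $z_j$. By (E2),
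\[
\chi_j(I_s)\,\cE_s[\xi(I_s)]=\cE_s[\chi_j(I_s)\xi(I_s)].
\]
The right side differs from $\cE_s[\chi_j(I_s)\xi(z_j)]=0$ by at most $C\eps\chi_j(I_s)$. Summing over $j$ and letting $\eps\to0$ gives $\cE_s[\xi(I_s)]=0$.

By \eqref{increment}, it follows that $|\cE_s[\bar M_t]-\bar M_s|\le Ch^{3/2}$. Use this bound along finer and finer partitions, together with (E3). We find that $\bar M$ is a martingale, which proves the first claim. For the second, replace $\int\cG^v\mu_r(dv)$ by $\lG$ or $\uG$, and keep the corresponding half of each equality.
\end{proof}

\begin{lemma}\label{tests}
Let $F\in C_b(\CC\times\MM)$ and $\eps>0$. There are bounded Lipschitz $\ell$ and $g$ such that $\cL_\rho[|F-g(I_T)|]\le\eps$ for all $\rho\in\cR$. A fixed countable set of pairs $(\ell,g)$ suffices for all $F$ and $\eps$, so $\{\cL_\rho:\rho\in\cR\}$ is metrizable. The same holds on $\CC$ for relaxed trajectories, with $\ell$ independent of $v$.
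\end{lemma}

\begin{proof}
The functionals $g(I_T)$ form an algebra that contains the constants, separates points and is stable under truncation. By the Stone--Weierstrass theorem they approximate $F$ uniformly on any compact set $K$, with the same bound as $F$. Now use the tightness in Lemma \ref{dominated} and the separability of $C(K)$.
\end{proof}

\begin{proposition}\label{compact}
The set $\{\cL_\rho:\rho\in\cR\}$ is compact.
\end{proposition}

\begin{proof}
Let $\rho_j$ be relaxed controls on spaces $(\Omega^j,\cH^j_t,\cE^j_t)$, and write $Z^j=(X^j,\mu^j)$. All limits below are taken along a fixed free ultrafilter $\mathfrak U$ on $\mathbb N$. By metrizability, it suffices to find $\rho\in\cR$ with $\cL_\rho=\lim\cL_{\rho_j}$.

Let $\Omega'$ be the set of sequences $\omega=(\omega_j)$ for which $Z(\omega)=\lim Z^j(\omega_j)$ exists in $\CC\times\MM$. Let $\cH_t$ consist of the functions $\xi(\omega)=\lim\xi_j(\omega_j)$, where the $\xi_j\in\cH^j_t$ are uniformly bounded. We claim that
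\begin{equation}\label{ultra}
\xi\le0\text{ on }\Omega'\quad\Longrightarrow\quad\lim\cE^j[\xi_j]\le0.
\end{equation}

To see this, assume $|\xi_j|\le1$. Fix $\eps>0$ and a compact set $K$ given by tightness. Consider the indices $j$ for which some $\omega_j$ satisfies
\[
\dist(Z^j(\omega_j),K)<1/j\quad\text{and}\quad\xi_j(\omega_j)>\eps.
\]
If they formed a set in $\mathfrak U$, these $\omega_j$ would define a point of $\Omega'$ with $\xi\ge\eps$. So the remaining indices form a set in $\mathfrak U$. For them, $\xi_j\le\eps+1\wedge j\dist(Z^j,K)$, and hence $\cE^j[\xi_j]\le2\eps$. This proves \eqref{ultra}. Taking $\xi_j=1$ also shows that $\Omega'$ is not empty.

By \eqref{ultra}, $\cE[\xi]=\lim\cE^j[\xi_j]$ is a well defined sublinear expectation on $\cH=\cH_T$. For each $\xi$ choose a representing sequence, and let $\cE_t[\xi]$ be represented by uniformly bounded versions of $\cE^j_t[\xi_j]$. We have
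\[
\cE^j\big[(\cE^j_t[\xi_j]-\cE^j_t[\xi'_j])^+\big]\le\cE^j[(\xi_j-\xi'_j)^+].
\]
Hence $\cE_t$ preserves the q.s.\ order, and $\cE_t[\xi]$ is q.s.\ independent of the chosen sequence. The other axioms hold term by term.

For bounded continuous $F$, the variable $F(Z)$ is represented by $(F(Z^j))$. Thus $Z$ is an adapted process with distribution $\lim\cL_{\rho_j}$. Each $M^\phi_t$ is such a functional, so the martingale property also holds term by term.
\end{proof}

\section{G-Relaxed stochastic optimal control}

The cost of a relaxed control is
\[
J(\rho)=\cE\Big[\int_0^T\!\int_Uf(t,X_t,v)\,\mu_t(dv)\,dt+f_T(X_T)\Big].
\]
For strict controls this is \eqref{cost}. We assume:
\begin{itemize}
\item[(H2)] $f$ and $f_T$ are bounded and continuous.
\end{itemize}

\begin{theorem}\label{main}
Under \textup{(H0)} and \textup{(H1)}, the set $\{\cL_\rho:\rho\in\cR\}$ is compact and equals the closure of $\{\cL_u:u\in\cU\}$. The distributions of elementary controls are already dense in it. If \textup{(H2)} also holds, there is $\widehat\rho\in\cR$ such that
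\begin{equation}\label{value}
J(\widehat\rho)=\min_{\rho\in\cR}J(\rho)=\inf_{u\in\cU}J(u).
\end{equation}
\end{theorem}

\begin{theorem}\label{traj}
Under \textup{(H0)} and \textup{(H1)}, a functional on $C_b(\CC)$ is a limit of distributions of states $X^u$, $u\in\cU$, if and only if it is the distribution of a relaxed trajectory. The approximating controls can be taken elementary.
\end{theorem}

We give two consequences before the proofs.

\begin{corollary}
Assume \textup{(H0)} and \textup{(H1)}, and let $F_0,\dots,F_k\in C_b(\CC\times\MM)$.
\begin{itemize}
\item[(a)] For continuous $\Phi$, the criterion $\Phi(\cL_\rho[F_0],\dots,\cL_\rho[F_k])$ attains its minimum on $\cR$. This minimum is its infimum over $\cU$.
\item[(b)] Suppose that some $\rho\in\cR$ satisfies $\cL_\rho[F_i]\le c_i$ for $1\le i\le k$. Then $\cL_\rho[F_0]$ attains its minimum under these constraints, and the minimum equals
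\[
\lim_{\eps\downarrow0}\ \inf\{\cL_u[F_0]:u\in\cU,\ \cL_u[F_i]\le c_i+\eps\text{ for }1\le i\le k\}.
\]
\end{itemize}
\end{corollary}

\begin{proof}
By Theorem \ref{main}, the vectors $(\cL_\rho[F_i])_i$ form a compact set in which those of strict controls are dense.
\end{proof}

Part (a) includes the criteria $\lambda\hE[\xi]-(1-\lambda)\hE[-\xi]$, which weigh the worst model against the best one.

\begin{corollary}
Let $d=1$ and $\Sigma=[\underline a,\overline a]$ with $0<\underline a<\overline a$. Let $\widetilde B$ be a $\widetilde G$-Brownian motion in any dimension $n$, possibly degenerate. Then $\widetilde B$ is a limit in distribution on $\CC$ of integrals $\int_0^\cdot u^j\,dB$, with $u^j$ elementary, $\R^n$-valued and uniformly bounded.
\end{corollary}

\begin{proof}
Take $b=\gamma=0$ and $\sigma=v$, with $U$ the closed ball of radius $R$. In terms of the extreme eigenvalues of $D^2\phi$,
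\[
\lG\phi=\tfrac12\underline aR^2(\lambda_{\min}\wedge0),\qquad
\uG\phi=\tfrac12\overline aR^2(\lambda_{\max}\vee0).
\]
For large $R$, $\widetilde G(D^2\phi)$ lies between these two quantities. By (G3), $\widetilde B$ is then a relaxed trajectory, and Theorem \ref{traj} applies.
\end{proof}

\subsection{The strict problem with several costs}
Fix a bounded Lipschitz map $g=(g_1,\dots,g_k):\R^n\to\R^k$. Inequalities between vectors are componentwise. We write $\one=(1,\dots,1)$, and $\Delta$ for the simplex of probability vectors in $\R^k$.

For an elementary control $u$, let $X^{t,x,u}_r$, $0\le r\le T-t$, solve \eqref{sde} from $x$, with the coefficients evaluated at time $t+r$. Put $y_i^u(t,x)=\hE[g_i(X^{t,x,u}_{T-t})]$. Taking infima over elementary controls, define
\begin{align*}
V(t,x,p)&=\inf_u\,p\cdot y^u(t,x),&&p\in\Delta,\\
W(t,x,y)&=\inf_u\max_i\big(y_i^u(t,x)-y_i\big),&&y\in\R^k.
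\end{align*}
The usual estimates under each $\PP\in\cP$ give
\begin{equation}\label{equi}
\big|\E^{\PP}g(X^{t,x,u}_{T-t})-\E^{\PP}g(X^{t',x',u}_{T-t'})\big|\le C|x-x'|+\varpi(|t-t'|).
\end{equation}
Here $C$ and the modulus $\varpi$ are independent of $u$, $\PP$ and $x'$, and $\varpi$ is uniform for $x$ in a bounded set. The functions $y^u$, $V$ and $W$ inherit this estimate. Moreover $V$ is bounded, and concave and Lipschitz in $p$, while $W$ is nonincreasing and Lipschitz in $y$.

\begin{lemma}\label{paste}
Let $u$ be elementary and $X=X^{t,x,u}$. Let $\tau$ take finitely many values in $[0,T-t]$, and let $\eta$ be $\R^k$-valued. Suppose that $\{\tau=r\}\in\mathcal C_r$ and $\eta1_{\{\tau=r\}}\in L_G^1(\Omega_r)$ for each $r$, and that $\E^{\PP}[\eta]=y$ for all $\PP\in\cP$. Then for each $\eps>0$ there is an elementary $u'$, equal to $u$ before $\tau$, with
\[
y^{u'}(t,x)\le y+\big(\hE[W(t+\tau,X_\tau,\eta)]+\eps\big)\one.
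\]
In particular, $W(t,x,y)\le\hE[W(t+\tau,X_\tau,\eta)]$.
\end{lemma}

\begin{proof}
On each set $\{\tau=r\}$, approximate $(X_r,\eta)$ in $L_G^1$ by an $r$-simple pair $(\tilde x,\tilde\eta)$. Consider one of the finitely many sets on which $(\tau,\tilde x,\tilde\eta)$ is constant, with $\tau=r$. Choose an elementary $\tilde u$ such that
\[
y^{\tilde u}(t+r,\tilde x)\le\tilde\eta+\big(W(t+r,\tilde x,\tilde\eta)+\eps/2\big)\one.
\]
On this set, let $u'$ apply $\tilde u$ to the path $B_{r+\cdot}-B_r$ from time $r$ on. The resulting control is elementary. By (G2), on the same set,
\[
\E^{\PP}\big[g(X^{t,x,u'}_{T-t})\,\big|\,\cF_r\big]\le y^{\tilde u}(t+r,X_r)\qquad\text{for all }\PP\in\cP.
\]
Take expectations, and use the Lipschitz continuity of $y^{\tilde u}$ and $W$.
\end{proof}

\begin{lemma}\label{dual}
We have $W(t,x,y)=\max_{p\in\Delta}\big(V(t,x,p)-p\cdot y\big)$. In particular, $W$ is convex in $y$.
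\end{lemma}

\begin{proof}
The case $t=T$ is clear, so let $t<T$. The set $\mathcal A=\{y:W(t,x,y)\le0\}$ is the closure of $\bigcup_u(y^u(t,x)+\R^k_+)$. We show that it is convex by building a coin with the same bias in every model.

Let $y',y''\in\mathcal A$ and $\lambda\in[0,1]$. Solve
\[
d\pi_r=R\,(\pi_r(1-\pi_r))^+\,dB^1_r,\qquad\pi_0=\lambda.
\]
Under each $\PP\in\cP$, $\pi$ is a martingale with values in $[0,1]$. Let $\underline a=\min_{a\in\Sigma}a_{11}>0$. The function $e(r)=\E^{\PP}[\pi_r(1-\pi_r)]$ satisfies $e'\le-\underline aR^2e^2$, so $e(h)\le(\underline aR^2h)^{-1}$.

Apply Lemma \ref{paste} with a constant control, $\tau=h$ and $\eta=\pi_hy'+(1-\pi_h)y''$. Together with \eqref{equi}, this gives
\[
W\big(t,x,\lambda y'+(1-\lambda)y''\big)\le C\sqrt h+\varpi(h)+\frac{C|y'-y''|}{R^2h}.
\]
Let $R\to\infty$ and then $h\to0$. Thus $\mathcal A$ is convex. By separation, $\mathcal A$ is the set of $y$ with $p\cdot y\ge V(t,x,p)$ for all $p\in\Delta$. The formula follows, since $W(t,x,y)=\min\{c:y+c\one\in\mathcal A\}$.
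\end{proof}

Let $\mathcal O$ be the product of $(0,T)\times\R^n$ with the relative interior of $\Delta$. We use the closed second order jets $\overline J^{2,\pm}$ of \cite{CIL} in the variable $z=(t,x,p)\in\mathcal O$. Derivatives in $p$ are taken along $\Delta$, and subscripts denote the blocks of a jet $(q,A)$. When $k=1$, conditions on $A_{pp}$ are void. Set
\[
H(t,x,q_x,A_{xx})=\min_{v\in U}\max_{a\in\Sigma}\big\{b^a\cdot q_x+\tfrac12\tr(\sigma a\sigma^*A_{xx})\big\}.
\]

\begin{lemma}\label{sub}
Let $\bar z=(\bar t,\bar x,\bar p)\in\mathcal O$ and $(q,A)\in\overline J^{2,+}V(\bar z)$. If $A_{pp}$ is negative definite, then
\[
q_t+H(\bar t,\bar x,q_x,A_{xx})\ge0.
\]
\end{lemma}

\begin{proof}
Negative definiteness is an open condition and $H$ is continuous. So we may assume that $(q,A)$ is the jet of a quadratic polynomial $\phi$, with $V\le\phi$ near $\bar z$ and equality at $\bar z$. The map $e(t,x)=D_p\phi(t,x,\bar p)\in\R^k$ is affine. Put $\bar y=e(\bar t,\bar x)$.

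The concave function $p\mapsto V(\bar t,\bar x,p)-p\cdot\bar y$ has a strict local maximum at $\bar p$, so $\bar p$ is its only maximizer. Hence, for $(t,x,y)$ near $(\bar t,\bar x,\bar y)$, the maximum in Lemma \ref{dual} is attained where $V\le\phi$. Completing the square in $p$ gives
\begin{align*}
W(t,x,y)\le{}&\phi(t,x,\bar p)-\bar p\cdot y+C|e(t,x)-y|^2\\
&+C\big(|t-\bar t|^4+|x-\bar x|^4+|y-\bar y|^4\big).
\end{align*}
With the quartic terms and a large $C$, this holds for all $(t,x,y)$, because $W$ has linear growth.

Fix a constant control $v$. Let $X=X^{\bar t,\bar x,v}$ and
\[
\eta=\bar y+D_xe\int_0^h\sigma(\bar t+r,X_r,v)\,dB_r.
\]
Then $\E^{\PP}[\eta]=\bar y$ for all $\PP\in\cP$. Also $|e(\bar t+h,X_h)-\eta|\le Ch$, since the martingale parts cancel. Lemmas \ref{dual} and \ref{paste} yield
\[
\phi(\bar z)-\bar p\cdot\bar y\le W(\bar t,\bar x,\bar y)\le\hE[\phi(\bar t+h,X_h,\bar p)]-\bar p\cdot\bar y+Ch^2.
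\]
Apply It\^o's formula, divide by $h$ and let $h\to0$. We get $\partial_t\phi+\cG^v\phi\ge0$ at $\bar z$. It remains to minimize over $v$.
\end{proof}

\subsection{Simultaneous upper bounds}
Fix a relaxed trajectory $X$, and put $Y_t^i=\cE_t[g_i(X_T)]$. The vector $Y_0$ is constant. Our aim is to approximate it by vectors $y^u(0,x_0)$.

\begin{proposition}\label{upper}
For all $t\in[0,T]$ and $p\in\Delta$,
\[
p\cdot Y_t\ge V(t,X_t,p)\quad\text{q.s.}
\]
In particular, $W(0,x_0,Y_0)\le0$.
\end{proposition}

\begin{proof}
\emph{Step 1: a function attached to the relaxed trajectory.}
Let $\cS_t$ be the support of $(X_t,Y_t)$. This is the set of $(x,y)$ such that $\cE[\psi(X_t,Y_t)]>0$ for every nonnegative $\psi\in C_c$ with $\psi(x,y)>0$. For $p\in\R^k$ and $\varphi\in C_b(\R^n)$,
\begin{equation}\label{support}
p\cdot Y_t\ge\varphi(X_t)\ \text{q.s.}\quad\Longleftrightarrow\quad p\cdot y\ge\varphi(x)\ \text{on }\cS_t.
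\end{equation}
The direct implication follows from the definition. For the converse, multiply $(\varphi(x)-p\cdot y-\eps)^+$ by a compactly supported cutoff. The product has compact support disjoint from $\cS_t$, so it is dominated by a finite sum of functions with zero expectation. Tightness removes the cutoff, and we let $\eps\to0$.

Let $\cS$ be the closure of $\bigcup_t\{t\}\times\cS_t$. By \eqref{increment} and \eqref{support},
\begin{equation}\label{terminal}
|y-g(x)|\le C\sqrt{T-t}\quad\text{on }\cS.
\end{equation}
Choose $K>1+\sup|V|+\sup_{\cS}|y|$. Define
\[
\lV(t,x,p)=\min\{p\cdot y:(t,x,y)\in\cS\},
\]
with the value $K$ if the set is empty. This function is bounded, lower semicontinuous and concave in $p$.

\emph{Step 2: $\lV$ is a supersolution.}
We claim that if $\bar z\in\mathcal O$, $\lV(\bar z)<K$ and $(q,A)\in\overline J^{2,-}\lV(\bar z)$, then
\begin{equation}\label{super}
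A_{pp}\le0\qquad\text{and}\qquad q_t+H(\bar t,\bar x,q_x,A_{xx})\le0.
\end{equation}
It suffices to treat jets in $J^{2,-}$. The first inequality follows from concavity.

For the second, fix $p=\bar p$. The mixed $(t,x)$ term of the jet is bounded by $\eps|x-\bar x|^2+C_\eps|t-\bar t|^2$, and $\lV$ is bounded below. So it is enough to consider test functions $\vartheta(t)+\varphi(x)$ that lie below $\lV(\cdot,\cdot,\bar p)$ everywhere and touch it at $(\bar t,\bar x)$. Here $\vartheta$ and $\varphi$ are smooth, and $\varphi$ is constant outside a ball.

Use subadditivity, then \eqref{support}, then the submartingale property together with \eqref{increment}. This gives, q.s.,
\begin{align*}
\bar p\cdot Y_t&\ge\cE_t[\bar p\cdot Y_{t+h}]\ge\vartheta(t+h)+\cE_t[\varphi(X_{t+h})]\\
&\ge\vartheta(t+h)+\varphi(X_t)+h\,\lG\varphi(t,X_t)-o(h).
\end{align*}
The term $o(h)$ is deterministic and independent of $t$, because $\lG\varphi$ is bounded and uniformly continuous. By \eqref{support} and continuity, the inequality between the first and last members holds at each point of $\cS$ with $t<T-h$. Evaluate it at a point $(\bar t,\bar x,y)$ realizing $\lV(\bar z)$, and let $h\to0$. We obtain $\vartheta'(\bar t)+\lG\varphi(\bar t,\bar x)\le0$, which proves \eqref{super}.

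\emph{Step 3: comparison.}
We argue by induction on $k$. A point of the relative boundary of $\Delta$ involves fewer costs. There $V\le\lV$, by the induction hypothesis, \eqref{support} and the continuity of $V$. For $k=1$ the boundary is empty. By \eqref{terminal}, we also have $V\le\lV$ at $t=T$.

Suppose that $V>\lV$ at some point with $t>0$. Set
\[
\chi(z)=\frac\delta t+\kappa\sqrt{1+|x|^2}-\delta|p|^2.
\]
Fix $\delta\in(0,1)$ so small that, for all small $\kappa>0$, the maximum of $V-\chi-\lV$ exceeds $\delta$. At every maximizer $V>\lV$, so every maximizer lies in $\mathcal O$.

For $\eps\le1$ and $N\ge1$, let $(z,z')$ maximize
\[
V(z)-\chi(z)-\lV(z')-\frac{N|t-t'|^2+|x-x'|^2+|p-p'|^2}{2\eps}.
\]
For fixed $\kappa$, the points $x,x'$ stay in a fixed ball, and $|t-t'|\le CN^{-1/2}$. Choose $N=N(\eps)$ so large that on this ball the coefficients at times $t$ and $t'$ differ by at most $\eps$.

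Let $\eps\to0$. By upper semicontinuity, the penalty term tends to $0$, and $z,z'$ accumulate only at maximizers of $V-\chi-\lV$. So $z,z'\in\mathcal O$ for small $\eps$, and $\lV(z')<K$.

Apply the theorem on sums \cite[Theorem 3.2]{CIL}, with time rescaled by $\sqrt N$. It gives
\[
(q,A)\in\overline J^{2,+}(V-\chi)(z),\qquad(q,A')\in\overline J^{2,-}\lV(z'),
\]
where $q_x=(x-x')/\eps$, $A\le A'$, and
\[
A_{xx}\xi\cdot\xi-A'_{xx}\xi'\cdot\xi'\le\frac3\eps|\xi-\xi'|^2\qquad(\xi,\xi'\in\R^n).
\]
The corresponding jet of $V$ has $pp$ block $A_{pp}-2\delta\,\mathrm{Id}$. It is negative definite, since $A_{pp}\le A'_{pp}\le0$. Thus Lemma \ref{sub} applies. Subtracting \eqref{super} and using (H1), we get
\begin{align*}
\frac\delta{T^2}&\le C\kappa+H(t,x,q_x,A_{xx})-H(t',x',q_x,A'_{xx})\\
&\le C\kappa+C\Big(\frac{|x-x'|^2}\eps+\eps\Big).
\end{align*}
The constants depend only on the coefficients and $\Sigma$. Letting $\eps\to0$ and then $\kappa\to0$ gives a contradiction.

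Hence $V\le\lV$ for $t>0$, and \eqref{support} proves the proposition for $t>0$. Finally,
\[
p\cdot Y_0\ge\cE[p\cdot Y_h]\ge\cE[V(h,X_h,p)]\longrightarrow V(0,x_0,p)\qquad(h\to0).
\]
The last assertion follows from Lemma \ref{dual}.
\end{proof}

\subsection{Matching lower bounds}
Proposition \ref{upper} provides strict controls with $y^u(0,x_0)\le Y_0+\eps\one$. We must also keep each component from being too small. The first step imitates the worst model for one cost, under a single law $\PP^\alpha$.

\begin{lemma}\label{imitate}
Let $1\le i\le k$ and $\eps>0$. There are elementary processes $u$, $\alpha$ and $Z$, with values in $U$, $\Sigma$ and $\R^{k\times d}$, such that $\eta_t=Y_0+\int_0^tZ\,dB$ satisfies
\[
\E^{\PP^\alpha}[g_i(X^u_T)]\ge Y_0^i-\eps,\qquad
\E^{\PP^\alpha}\Big[\sup_{t\le T}W^+(t,X^u_t,\eta_t)\Big]\le\eps.
\]
\end{lemma}

\begin{proof}
It is enough to prove these bounds with a fixed multiple of $\eps$.

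\emph{Step 1: a classical model.}
For a path $x\in\CC$ and an integer $L$, put
\[
O(x)=\sup\big\{|W(t,x_t,y)-W(s,x_s,y)|:|t-s|\le T/L,\ y\in\R^k\big\}.
\]
This function is bounded. By \eqref{equi}, it tends to $0$ as $L\to\infty$, uniformly on compact sets. By tightness we can fix $L$ such that $O(X^u)$ has $L^2(\PP)$ norm at most $\eps$, for every step control $u$ and every $\PP\in\cP$. Let $s_l=lT/L$.

Choose a linear $Q\le\cE$ with $Q[g_i(X_T)]=Y_0^i$. Apply Lemma \ref{dominated} with $\zeta=(Y_{s_l})_l$. Under $\QQ$, each component of $(Y_{s_l})_l$ is a supermartingale. Its Doob decomposition gives a bounded martingale $N$ with $N_0=Y_0$ and $N_{s_l}\ge Y_{s_l}$. We extend it by $N_t=\E^{\QQ}[N_T\,|\,\cK_t]$. Proposition \ref{upper}, used for a countable dense set of $p$, and Lemma \ref{dual} give
\begin{equation}\label{safe}
W(s_l,X_{s_l},N_{s_l})\le0\qquad\QQ\text{-a.s.},\quad0\le l\le L.
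\end{equation}

By Lemma \ref{dominated}(b), Carath\'eodory's theorem and measurable selection, the characteristics of $X$ are convex combinations of a fixed number of points. They are described by a predictable process $\theta=(\lambda^m,v^m,a^m)_{1\le m\le m_0}$ of weights, actions and covariances. By the representation theorem \cite[Chapter II, Theorem $7.1'$]{IW}, a product extension of the space carries independent Brownian motions $w^m$ such that
\[
dX=\sum_m\Big(\lambda^mb^{a^m}(t,X,v^m)\,dt+\sqrt{\lambda^m}\,\sigma(t,X,v^m)(a^m)^{1/2}\,dw^m\Big).
\]
The process $N$ remains a martingale on this extension.

\emph{Step 2: discretization.}
Let $h<1$ tend to $0$ through integer fractions of $T/L$. Choose finitely valued $\cK_{jh}$-measurable variables $\theta_j$, with positive weights, whose step interpolations converge to $\theta$ in measure. Since $\cK_0$ is trivial, $\theta_0$ is constant. Put $\xi_j^m=h^{-1/2}(w^m_{(j+1)h}-w^m_{jh})$. Define $\bar X_0=x_0$ and
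\begin{align*}
\bar X_{j+1}=\bar X_j+\sum_m\Big(&h\lambda_j^mb^{a_j^m}(jh,\bar X_j,v_j^m)\\
&+\sqrt{h\lambda_j^m}\,\sigma(jh,\bar X_j,v_j^m)(a_j^m)^{1/2}\xi_j^m\Big).
\end{align*}
The Burkholder--Davis--Gundy and Gronwall inequalities give $\max_j|\bar X_j-X_{jh}|\to0$ in $L^2$.

Consider the sequence $(\xi_{j-1},\theta_j,N_{jh})_j$. The vector $\xi_j$ is standard Gaussian and independent of the history of this sequence up to $j$. Hence there are Borel maps that generate $(\theta_{j+1},N_{(j+1)h})$, with the correct conditional law, from this history, from $\xi_j$, and from one more independent Gaussian vector $\xi^0_j$.

\emph{Step 3: transfer to the canonical space.}
We define $(u,\alpha)$ on $\Omega$ recursively. Given $\theta_j$, cut $[jh,(j+1)h)$ into pieces of lengths $(h-h^2)\lambda_j^m$, followed by a piece of length $h^2$. On the $m$th piece set $(u,\alpha)=(v_j^m,a_j^m)$. On the last piece, and after $T$, use a fixed pair. Multiply the increment of $B$ over each piece by $(\text{length}\cdot\alpha)^{-1/2}$, and call the results $\xi_j^m$ and $\xi_j^0$. Then define $(\theta_{j+1},N_{(j+1)h})$ by the Borel maps of Step 2.

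This produces step processes $u$ and $\alpha$. Under $\PP^\alpha$, the vector $(\xi_j,\xi_j^0)$ is standard Gaussian and independent of $\cF_{jh}$. So the discrete sequence has its original law, and $(N_{jh})$ is a martingale for $(\cF_{jh})$. The estimates of Step 2 also give $\max_j|\bar X_j-X^u_{jh}|\to0$ in $L^2(\PP^\alpha)$, since the last pieces have total length $Th$.

In view of \eqref{safe}, we can therefore fix $h$ such that $\E^{\PP^\alpha}[g_i(X^u_T)]\ge Y_0^i-\eps$, and such that
\[
R=\max_lW^+(s_l,X^u_{s_l},N_{s_l})
\]
has $L^2(\PP^\alpha)$ norm at most $\eps$. Put $N_t=\E^{\PP^\alpha}[N_T\,|\,\cF_t]$. For $s_{l-1}\le t\le s_l$, convexity of $W$ in $y$ gives
\[
W(t,X^u_t,N_t)\le\E^{\PP^\alpha}[W(t,X^u_t,N_{s_l})\,|\,\cF_t]\le\E^{\PP^\alpha}[R+O(X^u)\,|\,\cF_t].
\]
By Doob's inequality, $\E^{\PP^\alpha}[\sup_tW^+(t,X^u_t,N_t)]\le4\eps$.

\emph{Step 4: elementary processes.}
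Under $\PP^\alpha$ the filtration is Brownian, so $N-Y_0$ is a stochastic integral against $B$. Since $\mathcal C_t$ generates $\cF_t$, its integrand can be approximated in $L^2$ by an elementary $Z$. Fix $Z$ so that replacing $N$ by $\eta$ adds at most $\eps$ to the last bound.

For the same reason, there are elementary $(u',\alpha')$ that agree with $(u,\alpha)$ on $[0,T]$ outside an event of arbitrarily small $\PP^\alpha$-probability. Construct $\PP^\alpha$ and $\PP^{\alpha'}$ from one Brownian motion. Outside that event the two paths, the two states and the two processes $\eta$ coincide. As $Z$ is bounded, all the variables involved have uniformly bounded second moments. So we may pass to $(u',\alpha')$ at a further cost of $\eps$ in each inequality.
\end{proof}

The second step protects this control against all the other models.

\begin{lemma}\label{trigger}
Let $1\le i\le k$ and $\eps>0$. There are an elementary control $u^i$ and a law $\PP_i\in\cP$ such that
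\[
y^{u^i}(0,x_0)\le Y_0+\eps\one,\qquad\E^{\PP_i}[g_i(X^{u^i}_T)]\ge Y_0^i-\eps.
\]
\end{lemma}

\begin{proof}
Let $\eps\le1$, and take $u,\alpha,\eta$ from Lemma \ref{imitate}. Put
\[
D_t=\sup_{r\le t}\Big|\langle B\rangle_r-\int_0^r\alpha_s\,ds\Big|,\qquad
\Xi=\sup_{t\le T}W^+(t,X^u_t,\eta_t).
\]
By (G1) and (G3), $D_t\in L_G^1(\Omega_t)$ and $\Xi\in L_G^1(\Omega_T)$. A law $\PP\in\cP$ with $\E^{\PP}[D_T]=0$ agrees with $\PP^\alpha$ on $\cF_T$, so it has $\E^{\PP}[\Xi]\le\eps$. By the compactness and continuity in (G1), there is $\delta>0$ such that
\begin{equation}\label{near}
\PP\in\cP,\quad\E^{\PP}[D_T]\le3\delta\quad\Longrightarrow\quad\E^{\PP}[\Xi]\le2\eps.
\end{equation}

The paths of $D$ are q.s.\ Lipschitz with a fixed constant. Choose a grid $0=r_0<\dots<r_J=T$ on whose intervals $D$ increases by at most $\delta$. Choose $r_j$-simple variables $\widetilde D_j$ with $\widetilde D_0=0$ and $\sum_j\hE|\widetilde D_j-D_{r_j}|\le\eps\delta$. Let
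\[
\tau=\min\{r_j:\widetilde D_j>\delta\}\wedge T.
\]
Markov's inequality gives $\PP^\alpha(\tau<T)\le\eps$. Looking at the grid point before $\tau$ gives $\hE[D_\tau]\le3\delta$.

Given $\PP\in\cP$, let $\PP'\in\cP$ follow $\PP$ until $\tau$ and use $\alpha$ afterwards. Under $\PP'$ we have $D_T=D_\tau$, so \eqref{near} applies to $\PP'$. The two laws agree on $\cF_\tau$. Hence
\[
\E^{\PP}[W(\tau,X^u_\tau,\eta_\tau)]\le\E^{\PP'}[\Xi]\le2\eps.
\]
Also $\E^{\PP}[\eta_\tau]=Y_0$ for every $\PP\in\cP$. Lemma \ref{paste} now gives an elementary $u^i$, equal to $u$ before $\tau$, with $y^{u^i}(0,x_0)\le Y_0+3\eps\one$. With $\PP_i=\PP^\alpha$,
\[
\E^{\PP_i}[g_i(X^{u^i}_T)]\ge Y_0^i-\eps-2\eps\sup|g_i|.
\]
Since $\eps$ is arbitrary, the lemma follows.
\end{proof}

In the last step, the volatility selects the index $i$.

\begin{proposition}[G-chattering in distribution]\label{chatter}
Let $X$ be a relaxed trajectory, let $g_1,\dots,g_k$ be bounded and Lipschitz, and let $\eps>0$. There is an elementary control $u$ with
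\[
\big|\hE[g_i(X^u_T)]-\cE[g_i(X_T)]\big|\le\eps,\qquad1\le i\le k.
\]
\end{proposition}

\begin{proof}
Take $u^i$ and $\PP_i$ from Lemma \ref{trigger}. Since $\Sigma$ is convex and not a singleton, it contains distinct matrices $a_1,\dots,a_k$. For $h>0$, the laws $\PP^{a_i}$ are mutually singular on $\cF_h$. So there is a partition of $\Omega$ into sets $A_1,\dots,A_k\in\mathcal C_h$ with $\PP^{a_i}(A_i)\ge1-\eps$.

Let $u$ be constant on $[0,h)$. On $A_i$, let it then apply $u^i$ to the path $B_{h+\cdot}-B_h$. By (G2) and \eqref{equi}, for small $h$ and every $l$,
\[
\hE[g_l(X^u_T)]\le\hE\Big[\max_iy_l^{u^i}(h,X^u_h)\Big]\le Y_0^l+2\eps.
\]
For the reverse bound, follow $\PP^{a_i}$ until $h$, and continue with an independent path of law $\PP_i$. The resulting law belongs to $\cP$. By \eqref{equi}, for small $h$ it gives
\[
\hE[g_i(X^u_T)]\ge Y_0^i-2\eps-2\eps\sup|g_i|.
\]
Since $\eps$ is arbitrary, this proves the proposition.
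\end{proof}

\medskip
\noindent{\bf Proof of Theorem \ref{main}.}
By Proposition \ref{compact}, the set $\{\cL_\rho:\rho\in\cR\}$ is compact. It contains every $\cL_u$.

To prove density, fix $\rho\in\cR$ and $F_1,\dots,F_k\in C_b(\CC\times\MM)$. By Lemma \ref{tests}, we may assume that $F_i=g_i(I_T)$, with one vector-valued $\ell$ for all $i$. By Lemma \ref{enlarge}, $(X,I)$ is a relaxed trajectory of the enlarged system. Proposition \ref{chatter}, applied to that system, gives an elementary $u$ for which all the numbers $|\cL_u[F_i]-\cL_\rho[F_i]|$ are as small as we wish.

Under (H2), $J(\rho)=\cL_\rho[F]$ for a bounded continuous $F$. So $J$ is a continuous function on a compact set in which the strict controls are dense. This gives \eqref{value}. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{traj}.}
By Proposition \ref{compact}, the distributions of the states of relaxed controls form a compact set. It contains the distributions of the $X^u$, hence their limits, and its members are distributions of relaxed trajectories.

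Conversely, let $X$ be a relaxed trajectory. Repeat the density argument above, using Lemmas \ref{enlarge} and \ref{tests} with $\ell$ independent of $v$. \qed

\begin{remark}
The assumption that $\Sigma$ is not a singleton enters only in Proposition \ref{chatter}. Formula \eqref{value} holds without it, since Proposition \ref{upper} is enough for that purpose. The identification of the closure does need it as soon as $U$ has two points. Indeed, for a singleton $\Sigma$ all strict distributions and their limits are linear. But the maximum of two relaxed distributions is again a relaxed distribution: take the disjoint union of the two spaces, reveal the component at all times $t>0$, and let $\cE$ be the larger of the two expectations.
\end{remark}

\begin{thebibliography}{EBRK22}

\bibitem[BRK21]{BRK} H. Ben Gherbal, A. Redjil and O. Kebiri, \emph{The relaxed maximum principle for G-stochastic control systems with controlled jumps}, arXiv:2111.01895.

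\bibitem[BET09]{BET} B. Bouchard, R. Elie and N. Touzi, \emph{Stochastic target problems with controlled loss}, SIAM J. Control Optim. 48 (2009), 3123--3150.

\bibitem[BCR04]{BCR} R. Buckdahn, P. Cardaliaguet and C. Rainer, \emph{Nash equilibrium payoffs for nonzero-sum stochastic differential games}, SIAM J. Control Optim. 43 (2004), 624--642.

\bibitem[Car09]{C} P. Cardaliaguet, \emph{A double obstacle problem arising in differential game theory}, J. Math. Anal. Appl. 360 (2009), 95--107.

\bibitem[CR09]{CR} P. Cardaliaguet and C. Rainer, \emph{Stochastic differential games with asymmetric information}, Appl. Math. Optim. 59 (2009), 1--36.

\bibitem[CIL92]{CIL} M. G. Crandall, H. Ishii and P.-L. Lions, \emph{User's guide to viscosity solutions of second order partial differential equations}, Bull. Amer. Math. Soc. 27 (1992), 1--67.

\bibitem[Cut83]{Cut} N. J. Cutland, \emph{Internal controls and relaxed controls}, J. London Math. Soc. 27 (1983), 130--140.

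\bibitem[DHP11]{DHP} L. Denis, M. Hu and S. Peng, \emph{Function spaces and capacity related to a sublinear expectation: application to G-Brownian motion paths}, Potential Anal. 34 (2011), 139--161.

\bibitem[DM06]{DM} L. Denis and C. Martini, \emph{A theoretical framework for the pricing of contingent claims in the presence of model uncertainty}, Ann. Appl. Probab. 16 (2006), 827--852.

\bibitem[DNS12]{DNS} Y. Dolinsky, M. Nutz and H. M. Soner, \emph{Weak approximation of G-expectations}, Stochastic Process. Appl. 122 (2012), 664--675.

\bibitem[EBRK22]{EBRK} N. Elgroud, H. Boutabia, A. Redjil and O. Kebiri, \emph{Existence of relaxed optimal control for G-neutral stochastic functional differential equations with uncontrolled diffusion}, arXiv:2201.03894.

\bibitem[EM90]{EM} N. El Karoui and S. M\'el\'eard, \emph{Martingale measures and stochastic calculus}, Probab. Theory Related Fields 84 (1990), 83--101.

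\bibitem[ENJ87]{ENJ} N. El Karoui, D. H. Nguyen and M. Jeanblanc-Picqu\'e, \emph{Compactification methods in the control of degenerate diffusions: existence of an optimal control}, Stochastics 20 (1987), 169--219.

\bibitem[GPP12]{GPP} X. Guo, C. Pan and S. Peng, \emph{Martingale problem under nonlinear expectations}, arXiv:1211.2869.

\bibitem[HK84]{HK} D. N. Hoover and H. J. Keisler, \emph{Adapted probability distributions}, Trans. Amer. Math. Soc. 286 (1984), 159--201.

\bibitem[HJ17]{HJ} M. Hu and S. Ji, \emph{Dynamic programming principle for stochastic recursive optimal control problem driven by a G-Brownian motion}, Stochastic Process. Appl. 127 (2017), 107--134.

\bibitem[HWZ16]{HWZ} M. Hu, F. Wang and G. Zheng, \emph{Quasi-continuous random variables and processes under the G-expectation framework}, Stochastic Process. Appl. 126 (2016), 2367--2387.

\bibitem[IW89]{IW} N. Ikeda and S. Watanabe, \emph{Stochastic Differential Equations and Diffusion Processes}, 2nd ed., North-Holland, 1989.

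\bibitem[KE23]{KE} O. Kebiri and N. Elgroud, \emph{Relaxed optimal control problem for a finite horizon G-SDE with delay and its application in economics}, arXiv:2303.17427.

\bibitem[Pen19]{Peng} S. Peng, \emph{Nonlinear Expectations and Stochastic Calculus under Uncertainty}, Springer, 2019.

\bibitem[RC17]{RC} A. Redjil and S. E. Choutri, \emph{On relaxed stochastic optimal control for stochastic differential equations driven by G-Brownian motion}, arXiv:1702.08735.

\bibitem[Son12]{Song} Y. Song, \emph{Uniqueness of the representation for G-martingales with finite variation}, Electron. J. Probab. 17 (2012), no. 24.

\end{thebibliography}

\end{document}
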